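# The worst case of early-stopped Conjugate Gradient in an Interior Point Method for well-conditioned quadratic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zanetti and Gondzio proposed to stop the Krylov solver inside an interior point method (IPM) once the direction reduces the infeasibility and changes no variable by more than $M$ times its value. They proved that a step of order $M^{-2}$ is then possible, suggested $M=\mathcal O(n^q)$ with $q\ge3$, and asked for an exponent $q$ specific to the linear solver.

In this paper, that exponent is determined for the diagonally preconditioned Conjugate Gradient (CG). The problems considered are quadratic programs with only non-negativity constraints, whose Hessian has condition number at most $\kappa$ and a sparsity graph of polynomial growth (a banded matrix, for example). Data and iterates are assumed bounded, and the target accuracy is fixed. The exponent $q=q(\kappa)$ is explicit, vanishes exactly when $\kappa\le2$, and tends to $1/2$ as $\kappa$ grows.

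Up to arbitrarily small changes in the exponents, the worst-case number of outer iterations is $\min\{M,n^q\}^2$ with their criterion. It is $\min\{\tau^{-2q/(1-2q)},1+\tau\sqrt n\}^2$ with a safeguarded residual test of tolerance $\tau$, so a tighter tolerance can be polynomially worse. The lower bounds hold for actual CG runs on separable problems, on which exact directions, or a constant $M$, need only $\mathcal O(1)$ outer iterations.

**Keywords**: Quadratic Programming, Interior Point Methods, Conjugate Gradient, Stopping criterion, Lower bounds.

## 1 Introduction

Large-scale Interior Point Methods (IPMs) often compute their directions with a Krylov method that is stopped early. The theory of such methods consists mainly of upper bounds. Under suitable conditions on the residual, long-step methods need $\mathcal O(n\log(1/\varepsilon))$ iterations from a feasible point [7] and $\mathcal O(n^2\log(1/\varepsilon))$ from an infeasible one [1, 11]. The classical lower bounds [5, 13] concern exact directions. Neither kind of result says how many outer iterations the linear solver itself can cost.

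Zanetti and Gondzio [15] raised this question in a precise form. Their criterion accepts a direction if it reduces the infeasibility and all the ratios $|\Delta x_i/x_i|$ and $|\Delta s_i/s_i|$ are at most $M$. From the behaviour of exact directions they argued for $M=\mathcal O(n^q)$ with $q\ge3$, which would give a bound of order $n^6$ at best. They left open how large these ratios become at intermediate Krylov iterations, and whether each solver has its own exponent $q$.

This paper answers the question for the Conjugate Gradient (CG), on the class of problems described in Section 2. For a condition number $\kappa>1$, define

$$K=\sup_{1<b<\kappa}\frac{\operatorname{arccosh}\frac{2\kappa-1-b}{b-1}}{\operatorname{arccosh}\frac{b+1}{b-1}},\qquad q=\frac12\Big(1-\frac1K\Big).\tag{1}$$

The ratio tends to $1$ as $b\to1$ and exceeds $1$ exactly when $b<\kappa-1$. Hence $K=1$ for $\kappa\le2$, while for $\kappa>2$ the supremum is attained and $K>1$. The choice $b=\kappa/2$ shows that $K\to\infty$ with $\kappa$. Some rounded values follow.

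| $\kappa$ | $\le2$ | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| $K$ | 1 | 1.18 | 2.11 | 6.63 | 21.0 |
| $q$ | 0 | 0.08 | 0.26 | 0.42 | 0.48 |

The main result is the lower bound of Theorem 2, and Theorem 1 shows that its exponents are optimal. For bounded iterates and fixed accuracy, and up to arbitrarily small changes in the exponents, they give the following.

- The criterion of [15] needs $\min\{M,n^q\}^2$ outer iterations in the worst case. The stepsize estimate $M^{-2}$ of [15] is therefore sharp for $M\le n^q$, even on average over a run.
- A residual test with tolerance $\tau$ needs $\min\{\tau^{1-K},1+\tau\sqrt n\}^2$ outer iterations. The worst tolerance is the intermediate value $\tau=n^{-1/(2K)}$.
- A constant $M$ can save a factor $n^{2q}$ in outer iterations over a residual test, and no more.

The lower bound needs more than one bad direction, because a short step along such a direction may remove its cause. In the example, the stopping test sustains the slowdown. It switches between two consecutive CG iterates that push the same variables in opposite directions, and these variables stay on the boundary of the neighbourhood.

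It is known from partial least squares that CG can amplify single spectral components, with alternating signs [3, 8]. The analysis also borrows three other ideas: logarithmic potentials for Krylov polynomials [2, 6], averaging $\log|p|$ against a well-chosen measure [12], and comparing CG with a run on a deflated spectrum [14].

Section 2 describes the method. Section 3 bounds the intermediate CG directions. Section 4 gives the complexity results, and Section 5 constructs the worst-case problems.

**Notation.** The vector of ones is $e$, $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, and $\|\cdot\|$ is the Euclidean norm. The relation $u\lesssim v$ means $u\le Cv$, with $C$ independent of $n$, $M$, $\tau$ and the iteration indices; $C$ may depend on all the other parameters. The relation $u\asymp v$ means $u\lesssim v\lesssim u$. Arithmetic is exact.

## 2 Interior Point Method

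Consider the problem

$$\min_{x\ge0}\ c^Tx+\tfrac12x^TQx,\qquad x\in\mathbb R^n,\tag{2}$$

which is the form of the tomography and compressed sensing problems in [15]. For constants $\kappa,\xi,d$, the following is assumed throughout.

**Assumption A.** $I\preceq Q\preceq\kappa I$ and $\|c\|_\infty\le\xi$. In the sparsity graph of $Q$, every ball of radius $j$ has at most $\xi(j+1)^d$ vertices.

The last condition covers banded matrices and fixed stencils on grids.

Fix $\gamma\in(0,1)$, $\beta\ge1$, $\sigma\in(0,0.99)$ and $\omega\in(1-\sigma,1)$. Let $r=c+Qx-s$ and $\mu=x^Ts/n$. The neighbourhood $\mathcal N$ consists of the points with

$$(x,s)\ge0,\qquad\gamma\mu\le x_is_i\le\mu/\gamma\ \ \forall i,\qquad\|r\|\le\beta\|r^0\|\mu/\mu^0.\tag{3}$$

The Newton system and its preconditioner are

$$H\Delta x=f,\qquad H=Q+X^{-1}S,\qquad f=\sigma\mu X^{-1}e-Qx-c,\qquad P=I+\kappa^{-1}X^{-1}S.$$

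Up to scaling, $P$ replaces $Q$ by a multiple of the identity, which is the scalar version of the preconditioners used for (2) in [15]. It satisfies $P\preceq H\preceq\kappa P$.

CG is started from zero. Its iterate number $j$ gives a vector $\Delta x$ with residual $\rho_j=f-H\Delta x$, and $\Delta s$ is recovered from

$$\frac{\Delta x_i}{x_i}+\frac{\Delta s_i}{s_i}=\frac{\sigma\mu}{x_is_i}-1.\tag{4}$$

A step of length $\alpha$ then produces

$$r(\alpha)=(1-\alpha)r-\alpha\rho_j,\qquad x_i(\alpha)s_i(\alpha)=(1-\alpha)x_is_i+\alpha\sigma\mu+\alpha^2\Delta x_i\Delta s_i.\tag{5}$$

The *size* of this direction is $U_j=\max\{\|X^{-1}\Delta x\|_\infty,\|S^{-1}\Delta s\|_\infty\}$. Three tests are considered:

$$U_j\le M,\tag{M}$$

$$\|r(\hat\alpha)\|\le(1-\omega\hat\alpha)\|r\|,\tag{I}$$

$$\|\rho_j\|\le\min\big\{\tau_k\|f\|,\ (1-\omega)\beta\|r^0\|\mu/\mu^0\big\}.\tag{R}$$

Tests (M) and (I) form the criterion of [15]. The estimated stepsize is $\hat\alpha=\min\{1,0.995\,\alpha^{\max}\}$, where $\alpha^{\max}$ is the step to the boundary.

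Test (R) is the usual residual test, with a safeguard that guarantees a positive step. The tolerance at outer iteration $k$ may be chosen in any way subject to $\tau/D\le\tau_k\le\tau<1$, for a constant $D\ge1$. At fixed accuracy, this covers both constant tolerances and tolerances proportional to $\mu$.

> **Algorithms IPM-I and IPM-R**
>
> **Input:** $(x^0,s^0)\in\mathcal N$, accuracy $\varepsilon>0$, bound $M\le\infty$.
>
> While $\mu\ge\varepsilon$:
> 1. Take the first CG iterate that passes (M) and (I) for IPM-I, or (M) and (R) for IPM-R.
> 2. Take the largest step $\alpha\in[0,1]$ whose endpoint lies in $\mathcal N$ and satisfies $\mu(\alpha)\le(1-0.01\alpha)\mu$.

IPM-I is the algorithm of [15], and IPM-R with $M=\infty$ is a standard inexact IPM. For any $\hat\alpha\in(0,1]$,

$$\|\rho_j\|\le(1-\omega)\|r\|\quad\Longrightarrow\quad\text{(I)}\quad\Longrightarrow\quad-r^T\rho_j\le(1-\omega)\|r\|^2.\tag{6}$$

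The first implication is the triangle inequality. The second follows from $r^Tr(\hat\alpha)\le\|r\|\,\|r(\hat\alpha)\|$.

**Lemma 1.** *A direction of size $U$ that passes (I) or (R) gives a stepsize $\alpha\gtrsim(1+U)^{-2}$.*

*Proof.* The proof of [15, Lemma 1] uses only (3) and (4) to show the following, for a constant $C_1\ge2$. If $\alpha\le C_1^{-1}(1+U)^{-2}$, then the new point is positive, satisfies the bounds on $x_is_i$ in (3), and has

$$(1-\omega\alpha)\mu\le\mu(\alpha)\le(1-0.01\alpha)\mu.$$

It remains to check that $\|r(\alpha)\|\le(1-\omega\alpha)\beta\|r^0\|\mu/\mu^0$. Under (I), this follows from the convexity of $\|r(\alpha)\|$, because $\alpha\le\hat\alpha$. Under (R), it follows from (5) and the safeguard. ∎

The rationale in [15] assumes bounded iterates and treats the accuracy as a constant. Accordingly, the upper bounds concern the region

$$\Omega=\{(x,s)\in\mathcal N:\ x\le\xi e,\ s\le\xi e,\ \mu\ge\varepsilon\}.$$

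## 3 Estimating the size of the CG directions

Let $\tilde H=P^{-1/2}HP^{-1/2}$ and $\tilde f=P^{-1/2}f$. The spectrum of $\tilde H$ lies in $[1,\kappa]$.

The following facts are standard (see e.g. [9]). One has $P^{-1/2}\rho_j=p_j(\tilde H)\tilde f$, where $p_j$ has degree $j$ and $p_j(0)=1$. The polynomial $p_j$ is orthogonal to all polynomials of lower degree with respect to the spectral measure of $\tilde f$. Its zeros lie in $[1,\kappa]$, and it minimizes the energy norm of the error.

### 3.1 The residual polynomial

CG keeps $p_j$ small where $\tilde f$ has much weight. To control every component, a bound on all of $[1,\kappa]$ is needed.

**Lemma 2.** *Let $\kappa>2$. There is a positive measure $\nu$ on $[1,\kappa]$, with mass $K-1$ and density $\lesssim(t-1)^{-1/2}$, such that*

$$\Psi(\theta):=\log\Big|1-\frac\kappa\theta\Big|+\int\log\Big|1-\frac t\theta\Big|\,d\nu(t)\le0\qquad\forall\theta\ge1.$$

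*Proof.* Let $A(b)$ and $B(b)$ be the numerator and the denominator in (1), and let $b$ be a maximizer. Since

$$A'=-\frac1{b-1}\sqrt{\frac{\kappa-1}{\kappa-b}},\qquad B'=-\frac1{(b-1)\sqrt b},$$

stationarity gives $K=A/B=A'/B'=\sqrt{b(\kappa-1)/(\kappa-b)}$. Consider

$$\Phi(z)=\frac{K\kappa}{\sqrt b\,z(z-\kappa)}\sqrt{\frac{z-b}{z-1}},$$

where the root is analytic outside $[1,b]$ and tends to $1$ at infinity. The residues of $\Phi$ at $\kappa$ and $0$ are $1$ and $-K$. Cauchy's formula gives

$$\Phi(z)=\frac1{z-\kappa}-\frac Kz+\int_1^b\frac{d\nu(t)}{z-t},\qquad d\nu=\frac{K\kappa}{\pi\sqrt b\,t(\kappa-t)}\sqrt{\frac{b-t}{t-1}}\,dt.$$

As $\Phi(z)=\mathcal O(z^{-2})$, the mass of $\nu$ is $K-1$. Therefore

$$\Psi(\theta)=\log|\theta-\kappa|-K\log\theta+\int\log|\theta-t|\,d\nu(t).$$

This function is continuous on $[1,\infty)\setminus\{\kappa\}$, tends to $0$ at infinity, and has derivative $\operatorname{Re}\Phi(\theta+i0)$. So it is constant on $[1,b]$, decreasing on $(b,\kappa)$ and increasing on $(\kappa,\infty)$.

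It remains to find the constant. The average of $\log|\theta-t|$ over the arcsine distribution of $\theta\in[1,b]$ equals $\log\frac{b-1}4$ for $t\in[1,b]$. It exceeds this value by $A$ for $t=\kappa$ and by $B$ for $t=0$. Averaging $\Psi$ shows that the constant is $A-KB=0$. ∎

**Lemma 3.** *Let $j\ge1$ and $\eta=\|p_{j-1}(\tilde H)\tilde f\|/\|\tilde f\|>0$. Then $\max_{[1,\kappa]}|p_j|\lesssim\eta^{1-K}$.*

*Proof.* Write $p_j(t)=\prod_i(1-t/\theta_i)$. If $\kappa\le2$, every factor has modulus at most $1$ on $[1,\kappa]$. So let $\kappa>2$.

Let $J_j$ be the Lanczos matrix of order $j$, with off-diagonal entries $b_1,\dots,b_{j-1}>0$. Then

$$p_j(t)=\frac{\det(J_j-tI)}{\det J_j},\qquad\eta=\frac{b_1\cdots b_{j-1}}{\det J_{j-1}}.$$

Let $F(t)$ be the $(j,1)$ entry of $(J_j-tI)^{-1}$. Cramer's rule gives

$$p_j(t)=F(0)/F(t),\qquad|F(0)|=\eta\,(J_j^{-1})_{jj}\ge\eta/\kappa.$$

The spectral decomposition of $J_j$ gives $F(t)=\sum_ia_i/(\theta_i-t)$ with $\sum_i|a_i|\le1$. Boole's lemma (see [10]) states that, when all $a_i\ge0$, the set $\{t\in\mathbb R:|F(t)|>y\}$ has length $2\sum_ia_i/y$. Splitting the $a_i$ by sign, this set has length at most $4/y$ in general.

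Fix $\lambda\in[1,\kappa]$. By the bound on the density, $\nu\{t:|F(\lambda t/\kappa)|>y\}\lesssim y^{-1/2}$. Integrating in $dy/y$ over $y\ge1$ gives $\int\log|F(\lambda t/\kappa)|\,d\nu\le C$. Now add the inequalities of Lemma 2 for $\theta=\kappa\theta_i/\lambda\ge1$:

$$\log|p_j(\lambda)|\le-\int\log|p_j(\lambda t/\kappa)|\,d\nu(t)\le C+(K-1)\log(\kappa/\eta).\qquad∎$$

### 3.2 The Newton directions

**Lemma 4.** *Let $\ell>K$. At any point of $\Omega$, the initial CG iterate and the exact direction have size $\lesssim1$. Every CG iterate with $j\ge1$ satisfies*

$$U_j\lesssim\min\bigg\{\Big(\frac{\|f\|}{\|\rho_{j-1}\|}\Big)^{\ell-1},\ 1+\sqrt n\,\frac{\|\rho_j\|}{\|f\|}\bigg\}\lesssim n^{(1-1/\ell)/2}.$$

*Proof.* In $\Omega$ one has $x_i\asymp s_i\asymp P_{ii}\asymp1$ and $\|f\|_\infty\lesssim1$. If $p$ has degree $j$, each row of $p(\tilde H)$ has at most $\xi(j+1)^d$ nonzero entries. Hence

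$$\|p(\tilde H)\|_\infty\lesssim(j+1)^{d/2}\max_{[1,\kappa]}|p|.\tag{7}$$

As in [4], this bounds the inverse: the series $\tilde H^{-1}=\kappa^{-1}\sum_i(I-\tilde H/\kappa)^i$ gives $\|\tilde H^{-1}\|_\infty\lesssim1$. Since $P^{1/2}\Delta x=\tilde H^{-1}(\tilde f-p_j(\tilde H)\tilde f)$, equation (4) yields

$$U_j\lesssim1+\|p_j(\tilde H)\tilde f\|_\infty.\tag{8}$$

This proves the first claim. As $\|f\|\lesssim\sqrt n$, it also gives the second term of the minimum.

For the first term, note that $\eta\asymp\|\rho_{j-1}\|/\|f\|$. The standard estimate $\eta\le2\sqrt\kappa\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{j-1}$ gives $(j+1)^{d/2}\lesssim\eta^{K-\ell}$. Then (7), (8) and Lemma 3 give $U_j\lesssim\eta^{1-\ell}$.

Finally, $\|\rho_j\|\lesssim\|\rho_{j-1}\|$, because the energy error decreases. Use the first term if $\eta\ge n^{-1/(2\ell)}$ and the second otherwise. ∎

**Remark 1.** The residual polynomials of the Chebyshev iteration decay geometrically on all of $[1,\kappa]$. By (7) and (8), all its iterates have size $\lesssim1$. The positive exponent found below is thus due to the choice of solver.

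**Remark 2.** Without the sparsity condition, even exact directions can be large. Take $c=0$, $x=s=e$ and $Q=\frac{\kappa+1}2I+\frac{\kappa-1}2(e_1v^T+ve_1^T)$, where $e_1$ is the first unit vector and $v=(e-e_1)/\sqrt{n-1}$. Then $\Delta x=-e+(1+\sigma)(Q+I)^{-1}e$ has a first component of order $\sqrt n$.

## 4 Stopping criterion

### 4.1 Complexity analysis

**Theorem 1.** *Suppose that Assumption A holds, $(x^0,s^0)\in\Omega$ and $\ell>K$. There is a constant $M_0$ such that, for $M_0\le M\le\infty$, CG delivers an accepted direction at every iterate in $\Omega$. The number of iterates in $\Omega$ is*

$$\lesssim\min\{M,\ n^{(1-1/\ell)/2}\}^2\qquad\text{for IPM-I},$$

$$\lesssim\min\{M,\ \tau^{1-\ell},\ 1+\tau\sqrt n\}^2\qquad\text{for IPM-R, provided that }\|r^0\|\ge\tau\sqrt n.$$

*If all iterates are bounded by $\xi$, these are bounds on the total number of outer iterations.*

*Proof.* The exact direction passes (I) and (R). By Lemma 4, it also passes (M) if $M_0$ is large enough.

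Let $Z$ be the relevant minimum. Every direction accepted in $\Omega$ has size $\lesssim Z$. For IPM-I, this follows from Lemma 4 and (M).

For IPM-R, the threshold in (R) is $\asymp\tau\|f\|$, because $\tau\|f\|\lesssim\|r^0\|$ and $\mu\asymp\mu^0$. By Lemma 4, the first iterate that passes (R) has size $U\lesssim\min\{\tau^{1-\ell},1+\tau\sqrt n\}$. If $U\le M$, it is accepted. Otherwise, the accepted direction has size at most $M<U$.

By Lemma 1, each iteration from $\Omega$ decreases $\log\mu$ by $\gtrsim Z^{-2}$. No iteration increases $\mu$, and $\varepsilon\le\mu\le\xi^2$ in $\Omega$. ∎

Lemma 4 also shows that, for large $n$, test (M) with $M=n^3$ never rejects a CG iterate in $\Omega$.

### 4.2 Lower bound

**Theorem 2.** *Let $\kappa>2$ and $1<\ell<K$. There are positive constants $\xi$, $\vartheta$ and $Z_0$ with the following property. Let $n$, $\tau\in(0,1)$ and $M\le\infty$ satisfy*

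$$Z:=\min\{M,\ \tau^{1-\ell},\ \tau\sqrt n\}\ge Z_0.$$

*Then there is a problem (2) with diagonal $Q$ that satisfies Assumption A. Its starting point $x^0=e$, $s^0=\vartheta e$ has $\|r^0\|=\tau\sqrt n$, and:*

1. *IPM-I, and IPM-R with any tolerances $\tau_k\in[\tau/D,\tau]$, perform $\gtrsim Z^2/\log^5Z$ iterations during which $x,s\le\xi e$ and $\mu\ge\mu^0/2$. This holds for every $\varepsilon\le\mu^0/2$.*
2. *For every fixed $\varepsilon>0$, exact directions need $\mathcal O(1)$ outer iterations. So do both algorithms if $M$ is replaced by a sufficiently large constant, and they then use $\mathcal O(\log n)$ CG iterations in total.*

For IPM-I, the number $\tau$ is only a parameter of the example. The choice $\tau=n^{-1/(2\ell)}$ gives $Z=\min\{M,n^{(1-1/\ell)/2}\}$. Letting $\ell$ approach $K$ from above in Theorem 1 and from below in Theorem 2 gives the three statements of the Introduction. The constants $\xi$ and $\vartheta$ depend on $\ell$.

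## 5 Worst-case problems

This section proves Theorem 2.

### 5.1 Construction

For $1<a<b<\kappa$, define $A,B>0$ by

$$\cosh A=\frac{2\kappa-a-b}{b-a},\qquad\cosh B=\frac{a+b}{b-a}.$$

By (1) and continuity, $a$ and $b$ can be fixed so that $A>\ell B$. In particular, $h:=a+b<\kappa$.

Let $T_j(t)$ be the Chebyshev polynomial of degree $j$ evaluated at $(a+b-2t)/(b-a)$. Then

$$T_j(0)=\cosh jB,\qquad T_j(a)=1,\qquad T_j(h)=(-1)^j\cosh jB,\qquad T_j(\kappa)=(-1)^j\cosh jA.$$

The numbers $G_j=\cosh jA/\cosh jB\asymp e^{j(A-B)}$ increase with $j$. Fix the constants

$$\vartheta=\min\{a-1,\gamma,1-\omega\},\qquad\varphi=(1-\sigma)\vartheta,\qquad L=200\kappa^5D^2/\varphi^2.$$

Let $m$ be a large odd integer. Put $G=G_m$, $\Gamma=\tau\sqrt n$ and $\delta=\tau\cosh mB$, and suppose that

$$\delta\le m^{-2},\qquad\Gamma\ge\sqrt L\,G.\tag{9}$$

In particular, $n$ is at least exponential in $m$. Below, $o(1)$ refers to $m\to\infty$, uniformly in $n$, $\tau$ and the iterate.

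The variables are divided into $m+3$ groups, each with a *node* $\lambda^0$. Three *small groups* have nodes $a$, $h$ and $\kappa$, which also serve as their labels. Their cardinalities are

$$n_a=\lceil L\Gamma^2\cosh^2mB\rceil,\qquad n_h=\lceil\Gamma^2/L\rceil,\qquad n_\kappa=\lceil\Gamma^2/(LG^2)\rceil.$$

By (9), rounding at most doubles each number, and their sum is $\lesssim\delta^2n$. The other variables are split as evenly as possible into $m$ *bulk groups*, whose nodes $\lambda_1^0,\dots,\lambda_m^0$ are the zeros of $T_m$.

A variable with node $\lambda^0$ receives

$$Q_{ii}=\lambda^0-\vartheta(1-\lambda^0/\kappa)\in[1,\kappa].$$

Let $r^0$ equal $\Gamma/\sqrt{n_a}$ on group $a$ and zero elsewhere, and set $c=\vartheta e+r^0-Qe$. The point $(e,\vartheta e)$ then has infeasibility $r^0$, with $\|r^0\|=\Gamma$. At this point the eigenvalues $H_{ii}/P_{ii}$ of $\tilde H$ are the nodes.

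Group $a$ will cause the early CG iterates to be rejected. Group $h$ prevents the accepted iterate from being exact. Group $\kappa$ blocks the step.

Call a point of $\mathcal N$ *regular* if it is constant on each group and

$$\begin{gathered}|\mu-\vartheta|\le m^{-4},\qquad1\le x_\kappa\le5L,\\|x_i-1|\le m^{-4}\ \text{ and }\ |s_i-\vartheta|\le m^{-4}\ \text{ outside group }\kappa,\\\|r-r^0\|\le\Gamma/m,\qquad\|r_{\rm bulk}\|\le\delta\Gamma/m.\end{gathered}\tag{10}$$

The starting point is regular. At any regular point $1\le P_{ii}\le2$, and

$$f_i=-\varphi+\mathcal O(m^{-4})\ \text{ outside group }\kappa,\qquad\kappa(x_\kappa-1)+\varphi/2\le-f_\kappa\le\kappa x_\kappa.\tag{11}$$

Hence $\|f\|=(1+o(1))\varphi\sqrt n$.

The eigenvalue of group $\kappa$ is exactly $\kappa$, because $H_{ii}=\kappa P_{ii}$ there. The other eigenvalues $\lambda_1,\dots,\lambda_m,\lambda_a,\lambda_h$ are within $\mathcal O(m^{-4})$ of their nodes. The nodes are $\gtrsim m^{-2}$ apart, so the $m+3$ eigenvalues are distinct.

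### 5.2 Inner iterations

Fix a regular point. For a variable $i$ with eigenvalue $\lambda$,

$$(\rho_j)_i=p_j(\lambda)f_i,\qquad\Delta x_i=(1-p_j(\lambda))f_i/H_{ii}.\tag{12}$$

The $p_j$ are orthogonal for the inner product $\langle\cdot,\cdot\rangle_w$ that gives the eigenvalue of each group the weight $w=\sum f_i^2/P_{ii}$, summed over that group. Its norm splits as $\|\cdot\|_w^2=\|\cdot\|_{\rm bulk}^2+\|\cdot\|_{\rm small}^2$.

Let $R(t)=\prod_{l=1}^m(1-t/\lambda_l)$. At a small group, each factor differs from its initial value by a relative amount $\mathcal O(m^{-2})$. Thus

$$R(\lambda_a)=\frac{1+o(1)}{\cosh mB},\qquad R(\lambda_h)=-1+o(1),\qquad R(\kappa)=-(1+o(1))G.\tag{13}$$

The *deflated weights* $v=wR(\lambda)^2$ of the three small groups are therefore all $\asymp\Gamma^2$. More precisely,

$$v_a\le3L\Gamma^2,\qquad v_h\le\frac{3\Gamma^2}L,\qquad\frac{f_\kappa^2\Gamma^2}{3L}\le v_\kappa\le\frac{3f_\kappa^2\Gamma^2}L.\tag{14}$$

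Let $\pi_0=1,\pi_1,\pi_2$ be the CG residual polynomials of the three-point measure $v$. The next Lemma shows that CG first solves the bulk and then behaves like a new run on this measure.

**Lemma 5.** *At a regular point the following hold.*

*(a) For $0\le j\le m$, one has $|p_j|\lesssim1/\cosh jB$ on the bulk, and*

$$p_j(\lambda_a)=\frac{1+o(1)}{\cosh jB},\qquad|p_j(\lambda_h)|=1+o(1),\qquad p_j(\kappa)=(-1)^j(1+o(1))G_j.$$

*(b) For $i=0,1,2$, one has $\|p_{m+i}-R\pi_i\|_w\lesssim\sqrt m\,\delta\Gamma$. In particular, $p_{m+i}=R\cdot(\pi_i+o(1))$ on the small groups and $|p_{m+i}|\lesssim1/\cosh mB$ on the bulk.*

*Proof.* For $\deg\phi<m$, let $\|\phi\|_*^2=\frac1m\sum_l\phi(\lambda_l^0)^2$. The polynomials $T_0,\sqrt2T_1,\dots,\sqrt2T_{m-1}$ are orthonormal for this norm.

For $i\le m$ and $t$ within $\mathcal O(m^{-4})$ of $[a,b]$, one has $|T_i(t)|\lesssim1$ and $|T_i'(t)|\lesssim m^2$. Also $|T_i(\lambda_h)|=(1+o(1))\cosh iB$. For such $t$ and for $\deg\phi<j\le m$, the Cauchy–Schwarz inequality gives

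$$\begin{gathered}|\phi(t)|\lesssim m^{1/2}\|\phi\|_*,\qquad|\phi'(t)|\lesssim m^{5/2}\|\phi\|_*,\\|\phi(0)|+|\phi(\lambda_h)|\lesssim e^{jB}\|\phi\|_*,\qquad|\phi(\kappa)|\lesssim e^{jA}\|\phi\|_*.\end{gathered}\tag{15}$$

Each bulk weight equals $(1+\mathcal O(m^{-4}))W/m$, where $W=n\varphi^2/(1+\vartheta/\kappa)\asymp n$. Moreover, $n_a$, $n_he^{2mB}$ and $n_\kappa e^{2mA}$ are all $\lesssim\delta^2n$. So (15) implies, for $\deg\phi<m$,

$$\|\phi\|_{\rm bulk}^2=\big(1+\mathcal O(m^{-3/2})\big)W\|\phi\|_*^2,\qquad\|\phi\|_{\rm small}\lesssim\sqrt m\,\delta\,\|\phi\|_{\rm bulk}.\tag{16}$$

On these polynomials, the bilinear forms $\langle\cdot,\cdot\rangle_w/W$ and $\langle\cdot,\cdot\rangle_*$ therefore differ by $\mathcal O(m^{-3/2})$ in operator norm.

Let $j<m$, and write $p_j$ as a multiple of $T_j+\psi$ with $\deg\psi<j$. From $\langle T_j+\psi,\psi\rangle_w=0$ and $\langle T_j,\psi\rangle_*=0$ it follows that $\|\psi\|_*\lesssim m^{-3/2}$. Applying (15) to $\psi$ and normalizing at $0$ proves (a) for $j<m$.

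For (b), write $p_{m+i}-R\pi_i=t\phi(t)$ with $\deg\phi<m+i$. Divide $\phi=R\phi_1+\phi_2$, where $\deg\phi_1<i$ and $\deg\phi_2<m$. Orthogonality gives $\langle p_{m+i},\phi\rangle_w=0$ and $\langle R\pi_i,R\phi_1\rangle_w=0$. On the bulk, $R=0$ and $\phi_2=\phi$. Hence, by (16),

$$\|\phi\|_w^2\le\langle t\phi,\phi\rangle_w=-\langle R\pi_i,\phi_2\rangle_w\le\|R\pi_i\|_w\|\phi_2\|_{\rm small}\lesssim\Gamma\sqrt m\,\delta\,\|\phi\|_w.$$

Since $\|t\phi\|_w\le\kappa\|\phi\|_w$, the norm estimate follows.

Now divide by the square root of a single weight. On a small group $\sqrt w\asymp\Gamma/|R|$, so the error there is $o(|R|)$. On the bulk $w\asymp n/m$, so the error is $\lesssim m\delta\tau=m\delta^2/\cosh mB$. This proves (b). The case $i=0$ and (13) give (a) for $j=m$. ∎

**Lemma 6.** *At a regular point, each of the tests (I) and (R)*

- *rejects all the iterates $j\le m$;*
- *accepts iterate $m+1$ if $x_\kappa\le2$, and rejects it if $x_\kappa\ge4L$;*
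- *accepts iterate $m+2$.*

*Iterate $m+1$ has $\Delta x_\kappa\asymp G$, and iterate $m+2$ has $-\Delta x_\kappa\asymp G$. For both iterates, $|\Delta x_i|+|\Delta s_i|\lesssim1$ outside group $\kappa$, and*

$$\|\rho_j\|\lesssim\Gamma,\qquad\|(\rho_j)_{\rm bulk}\|\lesssim\sqrt m\,\delta\Gamma.\tag{17}$$

*Proof.* *The directions.* The zeros of $\pi_1$ and $\pi_2$ lie strictly between $\lambda_a$ and $\kappa$, and they depend continuously on the measure. The weights $v/\Gamma^2$ range over a compact subset of $(0,\infty)^3$, and the three eigenvalues stay separated. Hence $-\pi_1(\kappa)\asymp1$ and $\pi_2(\kappa)\asymp1$.

By (13) and Lemma 5(b), $p_{m+1}(\kappa)\asymp G$ and $-p_{m+2}(\kappa)\asymp G$. Both polynomials are bounded on the other groups. The claims about the directions now follow from (4), (11) and (12), and (17) follows from Lemma 5(b).

*Acceptance.* By (6) and $\varphi<1-\omega$, both tests accept whenever $\|\rho_j\|\le\varphi\Gamma/(2D)$. Compare $\pi_1$ with $1-t/\lambda_a$, and $\pi_2$ with $(1-t/\lambda_a)(1-t/\kappa)$. Minimality of the energy error gives

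$$\|R\pi_1\|_w^2\le\kappa^3(v_h+v_\kappa),\qquad\|R\pi_2\|_w^2\le\kappa^3v_h.$$

Let $j=m+2$, or let $j=m+1$ and $x_\kappa\le2$. Then (11), (14) and the choice of $L$ give

$$\|\rho_j\|^2\le2\|p_j\|_w^2\le\big(26\kappa^5/L+o(1)\big)\Gamma^2<\varphi^2\Gamma^2/(4D^2).$$

*Rejection.* Put $\zeta_j=\sqrt{n_a}\,|f_a|\,p_j(\lambda_a)$, so that $\|\rho_j\|\ge\zeta_j$ and $-(r^0)^T\rho_j=\Gamma\zeta_j$. It suffices to prove that

$$\zeta_j\ge2\Gamma,\qquad|(r-r^0)^T\rho_j|\lesssim\Gamma\zeta_j/m.\tag{18}$$

Indeed, (R) then fails because $\tau\|f\|<2\Gamma$. Test (I) fails by (6), because $-r^T\rho_j\ge(2-o(1))\Gamma^2>\|r\|^2$.

For $j\le m$, Lemma 5(a) and $\varphi\sqrt L\ge80$ give

$$\zeta_j\ge(1-o(1))\,\varphi\sqrt L\,\frac{\delta\sqrt n}{\cosh jB}\ge2\Gamma.$$

The bulk part of $\rho_j$ has norm $\lesssim\sqrt n/\cosh jB\lesssim\zeta_j/\delta$. The remaining part has norm $\lesssim\zeta_j+\sqrt{n_h}+\sqrt{n_\kappa}\,G\lesssim\zeta_j$. The last line of (10) now gives (18).

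For $j=m+1$ and $x_\kappa\ge4L$, estimates (11) and (14) give $v_\kappa\ge v_a+v_h$. The zero of $\pi_1$ is the mean of the normalized measure $v$, so it is at least $(\lambda_a+\kappa)/2$. Since $\kappa>2a$, it follows that $\pi_1(\lambda_a)\ge1/3$ for large $m$. Therefore $\zeta_{m+1}\ge(\frac13-o(1))\varphi\sqrt L\,\Gamma\ge2\Gamma$. The second part of (18) follows from (10) and (17). ∎

In particular, there is a constant $C_2\ge\sqrt L$ such that iterates $m+1$ and $m+2$ have size at most $C_2G$.

### 5.3 Outer iterations

**Lemma 7.** *If (9) holds, $M\ge C_2G$ and $m$ is large, then the iterates $k\le G^2/m^5$ of both algorithms are regular.*

*Proof.* The induction proves in addition that $x_\kappa s_\kappa=\gamma\mu$ for $k\ge1$. At $k=0$ one has $x_\kappa s_\kappa=\mu$.

Suppose that the claims hold up to iterate $k$. By Lemma 6, the accepted CG iterate is $m+1$ or $m+2$. By (4), $\Delta x_\kappa$ and $\Delta s_\kappa$ have opposite signs and modulus $\asymp G$. So one of $x_\kappa,s_\kappa$ vanishes at a step $\bar\alpha\asymp1/G$, and no longer step is admissible.

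For $\alpha\le\bar\alpha$, every requirement on the step other than $x_\kappa s_\kappa\ge\gamma\mu$ is met:

- Since $|\Delta x^T\Delta s|\lesssim n+n_\kappa G^2\lesssim n$, one has $\mu(\alpha)=(1-(1-\sigma)\alpha+\mathcal O(\alpha^2))\mu$. As $\sigma<0.99$, the required decrease of $\mu$ holds.
- Outside group $\kappa$, the variables stay positive and their products are $(1+o(1))\mu(\alpha)$.
- By (5), $x_\kappa(\alpha)s_\kappa(\alpha)\le\mu\le\mu(\alpha)/\gamma$.
- Under (I), estimates (6) and (17) give $\|r(\alpha)\|\le(1-\omega\alpha+\mathcal O(\alpha^2))\|r\|$. Under (R), $\|r(\alpha)\|\le(1-\omega\alpha)\beta\|r^0\|\mu/\mu^0$. As $\omega>1-\sigma$, the last condition in (3) holds in both cases.

The remaining requirement reads

$$(1-\alpha)(x_\kappa s_\kappa-\gamma\mu)+\alpha\sigma(1-\gamma)\mu-\alpha^2\big(\gamma\Delta x^T\Delta s/n-\Delta x_\kappa\Delta s_\kappa\big)\ge0.\tag{19}$$

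It holds for small $\alpha>0$ and fails at $\bar\alpha$. The largest admissible step $\alpha_k$ therefore makes it an equality, so $x_\kappa s_\kappa=\gamma\mu$ at the next iterate. The last bracket in (19) is $\asymp G^2$, and the first term vanishes for $k\ge1$. Thus

$$\alpha_0\lesssim G^{-1},\qquad\alpha_k\asymp G^{-2}\quad(k\ge1).$$

It remains to verify (10). The first step increases $x_\kappa$, by Lemma 6. Since $s_\kappa$ stays positive, (4) shows that $x_\kappa$ reaches at most $2+o(1)$. Each later step changes $x_\kappa$ by $\mathcal O(1/G)$. The change is upwards if $x_\kappa\le2$ and downwards if $x_\kappa\ge4L$. Hence $x_\kappa$ stays in $[1,5L]$.

For $k\le G^2/m^5$, the stepsizes add up to $\mathcal O(m^{-5})$. So $\mu$ and the variables outside group $\kappa$ have moved by $\mathcal O(m^{-5})$. By (5) and (17), also $\|r-r^0\|\lesssim m^{-5}\Gamma$ and $\|r_{\rm bulk}\|\lesssim m^{-9/2}\delta\Gamma$. For large $m$, the next iterate is regular. ∎

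*Proof of Theorem 2.* Let $m$ be the largest odd integer with $C_2G_m\le Z$. Then $G\asymp Z$, $m\asymp\log Z$, $M\ge C_2G$ and $\Gamma\ge\sqrt L\,G$. From $\tau\le Z^{-1/(\ell-1)}$ it follows that

$$\delta\lesssim\exp\Big(-m\,\frac{A-\ell B}{\ell-1}\Big).$$

So (9) holds if $Z_0$ is large enough, and Lemma 7 proves the first claim with $\xi=5L$.

For the second claim, consider any point of $\mathcal N$ with $\mu\ge\varepsilon$. Since $Q$ is diagonal, the exact direction satisfies

$$\Big|\frac{\Delta x_i}{x_i}\Big|=\frac{|f_i|}{Q_{ii}x_i+s_i}\le\frac\sigma\gamma+1+\frac\xi{2\sqrt{\gamma\varepsilon}}.$$

By (4), it passes (M) with a constant $M$, without any assumption on the iterates. An accepted direction therefore always exists, and Lemma 1 gives $\mathcal O(1)$ outer iterations. The iterates stay constant on each group, so each call of CG ends within $m+3\lesssim\log n$ iterations. ∎

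**Remark 3.** Test (I) entered the lower bound only through (6). The bound therefore holds for any estimated stepsize $\hat\alpha\in(0,1]$.

**Remark 4.** For IPM-R, the initial infeasibility need not be small. Take $r^0=\sigma\vartheta e$ and $\varphi=\vartheta$, and drop the last line of (10). Then (11) still holds, and the arguments concerning (R) are unchanged. So the dependence on $\tau$ is the same for starting points with $\|r^0\|\asymp\sqrt n$. In both versions of the example, the safeguard in (R) is inactive at regular points.

### 5.4 Indicators for early stopping

The practical criterion of [15, Section 4.2] stops CG when the residual test holds or when several indicators all fall below a threshold. The indicators are consulted only from iteration `itstart` on. One of them is the mean relative change of $M_x^j=\|X^{-1}\Delta x\|_\infty$ over the last five CG iterations.

**Corollary 1.** *There are constants $j_0$ and $\epsilon_0>0$ such that the first claim of Theorem 2 also holds for IPM-R with $M=\infty$ and this additional way of accepting a direction, whenever $\mathtt{itstart}\ge j_0$ and the threshold is at most $\epsilon_0$.*

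*Proof.* Let $j\le m$. By Lemma 5(a), $|\Delta x_i/x_i|\lesssim1$ outside group $\kappa$. On group $\kappa$, this ratio equals $|1-p_j(\kappa)|$ times a factor $\asymp1$ that does not depend on $j$.

Put $\epsilon_0=(e^{A-B}-1)/10$. Since $G_j/G_{j-1}\to e^{A-B}$, there is $j_0$ such that $M_x^j/M_x^{j-1}>1+5\epsilon_0$ for $j_0\le j\le m$ and all large $m$. The indicator then exceeds $\epsilon_0$ for $j_0\le j\le m+1$. So the accepted iterates are those of IPM-R. ∎

## 6 Conclusion

For the problems of Assumption A, with bounded iterates and fixed accuracy, the exponent of CG asked for in [15] is the number $q(\kappa)$ in (1). For $\kappa>2$, the stopping test can force steps of order $\min\{M,n^q\}^{-2}$ over a long sequence of iterations, up to an arbitrarily small change in the exponent. The analysis of [15] cannot be improved beyond this.

The results support monitoring $\Delta x_i/x_i$ and $\Delta s_i/s_i$ during the inner iterations, and they indicate how to use these ratios. In the examples, rejecting directions above a constant $M$ removes a polynomial slowdown. Taking $M=n^3$ does not, and neither does a test for stagnation with the parameters of Corollary 1.

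The bounds are asymptotic, with large constants, and their dependence on $\varepsilon$ and $\xi$ has not been optimized. They concern the neighbourhood-based stepsize of the theory in [15], rather than the fixed fraction of the step to the boundary used in its experiments. Equality constraints and MINRES on the augmented system are not treated.
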